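\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newtheorem{ques}[thm]{Question}
\newtheorem{observation}{Observation}
\newtheorem*{rmain}{Theorem \ref{thm:main}}
\newtheorem*{rtypes}{Theorem \ref{thm:types}}
\newtheorem*{rlog}{Theorem \ref{thm:log}}

\begin{document}

\begin{center}
{\Large\bf A Linear Subsidy Eliminates Envy\\[.15cm]
for Monotone Valuations over $O(n^{3/2})$ Goods}\\[.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose $m$ indivisible goods are to be divided among $n$ agents with arbitrary monotone valuations, and no good has a marginal value above one dollar. An envy-free allocation can require a total subsidy of $n-1$ dollars. The best known upper bound, due to Dupr\'e la Tour, Mackenzie and Suzuki, is $O(n\log n)$, and it is open whether $O(n)$ dollars always suffice. We prove that $2n+O(m/\sqrt n)$ dollars suffice, with all but $O(m/\sqrt n)$ agents paid at most two dollars. Hence the worst-case subsidy is $\Theta(n)$ when $m=O(n^{3/2})$, whereas earlier bounds are linear only when $m=O(n)$. For any number of goods belonging to $\tau$ types, we obtain a total of $2n+O(\tau\sqrt n)$. The allocations are computable in polynomial time from value queries. Whether a linear subsidy suffices with no restriction on the goods remains open.
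\end{abstract}

\section{Introduction}\label{s:intro}

An allocation of $m$ indivisible goods to $n$ agents is \emph{envy-free} if nobody would rather have somebody else's share. With a single valuable good and two agents this is already unattainable. A remedy going back to Maskin~\cite{Mas87} is to supplement the goods with money. Scale the valuations so that adding one good to a bundle raises its value by at most one dollar. How much money must then be brought in?

One good that everybody values at a dollar forces a total of $n-1$. For additive valuations, Brustle, Dippel, Narayan, Suzuki and Vetta~\cite{BDN20} proved that nothing worse can happen, as Halpern and Shah~\cite{HS19} had conjectured. For general monotone valuations they gave a bound of $2(n-1)^2$. That bound has since fallen to $O(n\log n)$~\cite{DMS26}, while the lower bound has stayed at $n-1$.

The logarithm in~\cite{DMS26} comes entirely from the last $n$ goods. When $r<n$ goods remain, their method can place further goods at a cost of order $n/r$ each, and these costs form a harmonic series. We remove the logarithm when $m=O(n^{3/2})$ by attacking both ends of the series. When $r$ is large, we allow a small bundle to be \emph{dissolved}, with its goods returned to the pool. This lowers the cost per good to $O(m/r^2)$, which is summable. When $r$ is small, we place all remaining goods at once in bundles that have been kept empty for this purpose. Since empty bundles are interchangeable, this step costs at most one dollar per agent, however many goods it places.

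\subsection{Related Work}

One dollar per agent is known to suffice for several classes of valuations. Besides additive goods~\cite{BDN20}, these include matroid rank functions~\cite{GIK24}, valuations whose marginals lie in $\{0,1\}$~\cite{BKN22}, and additive mixtures of goods and chores~\cite{LMS26}.

For general monotone valuations, Kawase et al.~\cite{KMS24} lowered the total to $(n^2-n-1)/2$ for $n\ge3$, and the survey of Liu et al.~\cite{LLS24} asked for a subquadratic bound. Topological methods gave $O(n^{3/2}\sqrt{\log n})$, first when $n$ is a prime power~\cite{DF25} and then for all $n$~\cite{DS26}. The strongest result, and the closest to ours, is due to Dupr\'e la Tour, Mackenzie and Suzuki.

\begin{thm}[\cite{DMS26}]\label{thm:dms}
For monotone valuations with marginal values at most one, an envy-free allocation paying each agent at most $2+5\log_2 n$ dollars can be found in polynomial time.
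\end{thm}

This leaves the following question, posed explicitly by Dupr\'e la Tour and Suzuki.

\begin{ques}[\cite{DS26}]\label{q:linear}
Does a total subsidy of $O(n)$ suffice for all monotone valuations with marginal values at most one?
\end{ques}

Splitting the goods into bundles of nearly equal size requires at most $m+n$ dollars (Observation~\ref{obs:balanced}). To our knowledge, $m=O(n)$ was the only range of $m$ in which a positive answer was known.

We build directly on~\cite{DMS26}. Offers, rankings and shortlists are their devices. Lemma~\ref{lem:exchange} adapts their Exchange Lemma, Lemma~\ref{lem:return} is a form of their Return Lemma, and the use of a shortest closed walk in Lemma~\ref{lem:round} is also theirs. Their algorithm never takes a good back. Returning a bundle to a pool is familiar from the work of Chaudhury et al.~\cite{CKM21} on EFX with charity, where part of the pool stays unallocated. The new ingredients here are the dissolving move, the resulting cost of $O(m/r^2)$ per good, and the use of empty bundles to finish.

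\subsection{Our Results}

In all our results the valuations are monotone with marginal values at most one. Every good is allocated, payments are non-negative, and envy-freeness is exact. Polynomial time means polynomially many value queries and arithmetic operations. Sections~\ref{s:alg} and~\ref{s:bound} establish the main theorem.

\begin{thm}\label{thm:main}
For monotone valuations over $m$ goods, there is an envy-free allocation with total subsidy at most $2n+O(m/\sqrt n)$ in which all but $O(m/\sqrt n)$ agents are paid at most two dollars. It can be found in polynomial time.
\end{thm}

This answers Question~\ref{q:linear} for $m=O(n^{3/2})$. For $m=o(n^{3/2})$ the total is within a factor $2+o(1)$ of the lower bound $n-1$.

Section~\ref{s:many} treats larger numbers of goods. Say that the goods have \emph{$\tau$ types} if they split into $\tau$ classes such that every agent's value for a bundle depends only on how many goods it contains from each class. The valuations may still have arbitrary complementarities within and between classes.

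\begin{thm}\label{thm:types}
For monotone valuations over any number of goods of $\tau$ types, there is an envy-free allocation with total subsidy at most $2n+O(\tau\sqrt n)$. It can be found in polynomial time.
\end{thm}

Our last result interpolates between Theorem~\ref{thm:main} and the total given by Theorem~\ref{thm:dms}. Let $V$ be the largest value that any agent has for the set of all goods.

\begin{thm}\label{thm:log}
For monotone valuations over $m$ goods, there is an envy-free allocation with total subsidy $O\big(n\log(2+\min\{V,\,m/n^{3/2}\})\big)$. It can be found in polynomial time.
\end{thm}

So the subsidy is $o(n\log n)$ whenever $m\le n^{3/2+o(1)}$ or $V\le n^{o(1)}$.

These results fall short of a full answer to Question~\ref{q:linear}. Over all instances, the best bound on the total is still $O(n\log n)$. Nor do we obtain a constant bound on every individual payment: the agents who hold the reserved bundles, in particular, may be paid on the order of $m/n$ each.

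\section{Subsidies and Partial Allocations}\label{s:prelim}

Let $I=\{1,\dots,n\}$ be the agents and $J$ the set of $m$ goods. We write $S+g$ for $S\cup\{g\}$. Agent $i$ has a valuation $v_i$ with $v_i(\emptyset)=0$ and
\[
0\ \le\ v_i(S+g)-v_i(S)\ \le\ 1\qquad\text{for all } S\subseteq J,\ g\in J\setminus S .
\]
A \emph{state} consists of disjoint bundles $A_1,\dots,A_n\subseteq J$ and payments $p_1,\dots,p_n\ge0$ such that
\[
u_i\ :=\ v_i(A_i)+p_i\ \ge\ v_i(A_j)+p_j\qquad\text{for all } i,j\in I .
\]
We call $u_i$ the \emph{utility} of agent $i$. The \emph{pool} $R$ is the set of goods in no bundle. Our aim is a state with an empty pool and a small total subsidy $\sum_i p_i$. A bundle together with a payment is a \emph{package}. We regard a payment as attached to its bundle, whose owner may change.

Small instances are handled by two known facts. First, a welfare-maximizing assignment of $n$ given bundles can be made envy-free with payments~\cite{HS19}. Second, if in such an assignment $v_i(A_j)-v_i(A_i)\ge -c$ for all $i,j$, then payments of at most $c$ suffice~\cite[Lemma~4.1, rescaled]{BDN20}. Bundles of size at most $\lceil m/n\rceil$ therefore give the following.

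\begin{observation}\label{obs:balanced}
An envy-free allocation paying each agent at most $\lceil m/n\rceil$ can be found in polynomial time.
\end{observation}

\subsection{Offers and Moves}\label{ss:moves}

Some empty bundles of a state will be marked as \emph{blanks}. The other bundles, empty or not, are \emph{active}, and so are the agents who currently own them. There will always be at least one active agent. Put $\theta=\min_i u_i$.

\begin{observation}\label{obs:blank}
Every blank carries a payment of exactly $\theta$.
\end{observation}

Indeed, the payment equals the owner's utility, so it is at least $\theta$. Nobody envies the blank, so it is at most $\theta$.

An \emph{offer} is a package that we may wish to insert. For an active agent $x$ and a good $g\in R$, define the offer $o(x,g)=(A_x+g,\ p_x-1)$; its payment may be negative for now. The \emph{empty offer} is $o_\emptyset=(\emptyset,\theta)$.

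Form a directed graph with one node for each agent, standing for her package, and one for each offer. From each agent $i$ to each node $z$, with package $(S_z,q_z)$, there is an arc of length
\[
c(i,z)\ =\ u_i-v_i(S_z)-q_z .
\]
No arc leaves an offer. The bounds on marginal values give $c(i,x)\le c(i,o(x,g))\le c(i,x)+1$. Together with envy-freeness and the choice of $\theta$, this shows that all lengths are non-negative. Writing $d$ for shortest-path distance, it also gives
\begin{equation}\label{eq:dominate}
d(y,x)\ \le\ d(y,o(x,g))\ \le\ d(y,x)+1\qquad\text{for every agent } y .
\end{equation}

For an active agent $y$ let $h_y=\max\{0,1-p_y\}$. This is how far her payment can rise without passing one dollar. Each offer $o$ \emph{ranks} the active agents in increasing order of
\[
D(y,o)\ =\ h_y+d(y,o),
\]
with ties going to the smaller index.

An \emph{arrow} $x\xrightarrow{g}y$ consists of active agents $x,y$, possibly equal, and a good $g\in R$. It \emph{skips} the agents that $o(x,g)$ ranks before $y$. Consider a walk
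\[
x_0\xrightarrow{e_1}x_1\xrightarrow{e_2}\cdots\xrightarrow{e_b}x_b
\]
with $b\ge1$ and distinct goods $e_1,\dots,e_b$. It is \emph{clear} if none of its arrows skips any of $x_0,\dots,x_b$. We use two kinds of clear walk.
\begin{itemize}[noitemsep]
\item In a \emph{cyclic move}, $x_b=x_0$ and $x_1,\dots,x_b$ are distinct.
\item In a \emph{dissolving move}, $x_0,\dots,x_b$ are distinct and $o_\emptyset$ ranks $x_0$ first.
\end{itemize}
Either move adds $e_t$ to the bundle $A_{x_{t-1}}$ for $t=1,\dots,b$. A dissolving move also returns the goods of $A_{x_b}$ to the pool and replaces that bundle by a new blank.

\begin{lem}\label{lem:exchange}
After a move, owners and payments can be chosen in polynomial time so that the new bundles form a state in which no utility has decreased. An active bundle that had payment $p$, and was not dissolved, now has payment at most $p+2$ if its owner was skipped by the move, and at most $\max\{p,1\}$ otherwise.
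\end{lem}

\begin{proof}
Let $o_t=o(x_{t-1},e_t)$ for $1\le t\le b$. For a dissolving move also let $o_0=o_\emptyset$. Let $T$ be the set of indices for which $o_t$ is defined, and call the agents $x_t$ with $t\in T$ the \emph{targets}. They are distinct, and every agent on the walk is a target. The set $E$ of skipped agents contains no target.

For active $y$, set $h'_y=2$ if $y\in E$ and $h'_y=h_y$ otherwise, so that $h'_y\ge h_y$. Raise the payment at each node $z$ by
\[
\delta(z)\ =\ \min_{y\text{ active}}\big(h'_y+d(y,z)\big)\ \ge\ 0 .
\]
By the triangle inequality,
\begin{equation}\label{eq:feasible}
\delta(z)\ \le\ \delta(i)+c(i,z)\qquad\text{for every arc }(i,z).
\end{equation}

We claim that $\delta(o_t)=D(x_t,o_t)$ for all $t\in T$. As $x_t\notin E$, it suffices to show that $h'_y+d(y,o_t)\ge D(x_t,o_t)$ for every active $y$. For $t=0$ this holds because $x_0$ is ranked first. For $t\ge1$ and $y\notin E$ it holds because $y$ is not ranked before $x_t$. In particular, by~\eqref{eq:dominate},
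\[
D(x_t,o_t)\ \le\ D(x_{t-1},o_t)\ \le\ h_{x_{t-1}}+1\ \le\ 2 ,
\]
which settles the case $y\in E$ too.

Let $P_t$ be a simple shortest path from $x_t$ to $o_t$. Summing~\eqref{eq:feasible} along $P_t$ gives
\[
D(x_t,o_t)\ =\ \delta(o_t)\ \le\ \delta(x_t)+d(x_t,o_t)\ \le\ h_{x_t}+d(x_t,o_t)\ =\ D(x_t,o_t).
\]
Hence $\delta(x_t)=h_{x_t}$, and~\eqref{eq:feasible} is an equality on every arc of $P_t$.

The paths $P_t$ are node-disjoint. Suppose that $P_s$ and $P_t$ meet at a node $z$, where $s\ne t$. By symmetry we may assume that the pair $(h_{x_s}+d(x_s,z),\,x_s)$ is lexicographically smaller than $(h_{x_t}+d(x_t,z),\,x_t)$. Following $P_s$ to $z$ and then $P_t$ to $o_t$ shows that $o_t$ ranks $x_s$ before $x_t$. This contradicts the definition of a move.

Now let each agent on a path $P_t$ take the package at the next node, and let all other agents keep theirs. The old packages of the targets are discarded. Every other old package and every offer $o_t$ gets exactly one owner, so the bundles are those prescribed by the move. Agent $i$ values the package at $z$, with its raised payment, at $u_i-c(i,z)+\delta(z)$. By~\eqref{eq:feasible} this is at most $u_i+\delta(i)$, and equality holds for the package she receives. Thus there is no envy and no utility decreases.

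Finally consider the payments. Those of blanks and unchanged bundles are non-negative because $\delta\ge0$. An unchanged active bundle $A_y$ is paid $p_y+\delta(y)\le p_y+h'_y$, which is the stated bound. For an enlarged bundle, write $x=x_{t-1}$. By~\eqref{eq:dominate} we have $\delta(x)\le\delta(o_t)\le\delta(x)+1$, and $\delta(x)=h_x$ because $x$ is a target. So the new payment $p_x-1+\delta(o_t)$ lies between $\max\{p_x,1\}-1\ge0$ and $\max\{p_x,1\}$.
\end{proof}

\subsection{Walks That Return}

The next lemma is a form of the Return Lemma of~\cite{DMS26}, which is also proved by counting walks. We give a proof of the version we use.

\begin{lem}[cf.\ \cite{DMS26}]\label{lem:return}
Let $k$ be a power of two, let $Z$ be a set of size $N$, and fix $z_0\in Z$. For each $z\in Z$ let $L_1(z),\dots,L_k(z)$ be subsets of $Z$. Call $(z_0,\dots,z_k)$ a \emph{run} if $z_i\in L_i(z_{i-1})$ for $1\le i\le k$. If there are at least $(4N/k)^k$ runs, then some run repeats an element.
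\end{lem}

\begin{proof}
Suppose no run repeats an element. For $s<t$ and $x,y\in Z$, let $W(s,x;t,y)$ be the set of sequences $(z_{s+1},\dots,z_{t-1})$ occurring in runs with $z_s=x$ and $z_t=y$. Let $U(s,x;t,y)$ be the set of elements appearing in those sequences. Put $\kappa_\ell=\frac14(4/\ell)^\ell$. We show that, whenever $\ell=t-s$ is a power of two,
\[
|W(s,x;t,y)|\ \le\ \kappa_\ell\,|U(s,x;t,y)|^{\ell-1},
\]
with the convention $0^0=1$. For $\ell=1$ the right side is $1$, and the only possible sequence is the empty one.

Let $t-s=2\ell$ and $U=U(s,x;t,y)$. Take any run with $z_s=x$ and $z_t=y$, and let $z=z_{s+\ell}\in U$. We may replace the two stretches on either side of $z$ by arbitrary members of $W(s,x;s+\ell,z)$ and $W(s+\ell,z;t,y)$, and the result is again a run. Since runs have no repetitions, $U(s,x;s+\ell,z)$ and $U(s+\ell,z;t,y)$ are disjoint subsets of $U$. The product of their sizes is thus at most $|U|^2/4$. Summing over the possible $z$ and using induction,
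\[
|W(s,x;t,y)|\ \le\ |U|\cdot\kappa_\ell^2\cdot\big(|U|^2/4\big)^{\ell-1}\ =\ \kappa_{2\ell}\,|U|^{2\ell-1}.
\]
Finally, summing over $z_k$ shows that there are at most $\kappa_kN^k=\frac14(4N/k)^k$ runs, a contradiction.
\end{proof}

\section{An Allocation Algorithm That Dissolves Bundles}\label{s:alg}

The algorithm has an integer parameter $K\ge1$, the initial number of blanks. We require
\begin{equation}\label{eq:K}
K'\ :=\ K+1+3\log_2 n\ \le\ n/2 .
\end{equation}
Moves shrink the pool until at most $K$ goods remain, and those goods then go into the blanks. See Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\SetAlgoLined
$A_i\gets\emptyset$ and $p_i\gets1$ for all $i\in I$;\quad $R\gets J$\;
Mark $K$ of the bundles as blanks\;
\While{$|R|>K$}{
Find a cyclic or dissolving move by Lemma~\ref{lem:round}\;
Perform it, choosing owners and payments by Lemma~\ref{lem:exchange}\;
}
Put the goods of $R$ into distinct blanks, choosing owners and payments by Lemma~\ref{lem:absorb}\;
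\caption{Dissolve-and-Absorb Algorithm}\label{alg:main}
\end{algorithm}

Utilities start at $1$ and never decrease in the loop, so $\theta\ge1$ throughout. We now justify the two steps of the algorithm that remain unproved.

\subsection{A Cheap Move Always Exists}

By Lemma~\ref{lem:exchange}, an active bundle comes to be paid more than a dollar only through skips. We therefore want a move that skips few agents for each good it removes from the pool. Define the decreasing function
\[
f(r)\ =\ \min\Big\{\frac nr,\ \frac{4m}{r^2}\Big\}.
\]

\begin{lem}\label{lem:round}
Take a state with an active agent and a pool of size $r\ge2$. In polynomial time we can find a move that reduces the size of the pool by some $\Delta\ge1$ and skips at most $16\,\Delta f(r)$ agents. If the move is dissolving, then $\Delta\ge r/4$. If $r\ge2n$, the move is cyclic and skips nobody.
\end{lem}

The idea is to spend half the pool on a walk that skips nobody. If that walk does not close up, we steer it to a small bundle and dissolve that bundle. Only owners of large bundles need be skipped on the way, and there are few of them.

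\begin{proof}
Call an active agent \emph{heavy} if her bundle has more than $r/4$ goods, and \emph{light} otherwise. The number $N$ of heavy agents is at most $\min\{n,4m/r\}$, so $N/r\le f(r)$.

Write $R=\{g_1,\dots,g_r\}$. Let $k$ be the largest power of two with $k\le r/2$, and let $a=r-k$. Then $k>r/4$ and $a\ge r/2$. Put $s=1$ if $r\ge2n$, and $s=\lfloor4N/k\rfloor+1$ otherwise. For each active agent $x$ and each index $i$, define a \emph{shortlist} $L(x,i)$ from the ranking of $o(x,g_i)$.
\begin{itemize}[noitemsep]
\item If $i\le a$, it consists of the first agent.
\item If $i>a$, take the first $s$ agents, or all active agents if there are fewer. If one of them is light, delete everything after the first light agent.
\end{itemize}
An arrow $x\xrightarrow{g_i}y$ is \emph{admissible} if $y\in L(x,i)$. A walk is admissible if its arrows are admissible and the indices of its goods strictly increase. An admissible arrow skips at most $s-1$ agents, all of them heavy. Moreover, it stays admissible if we redirect it to an agent that it skips.

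\begin{itemize}
\item[(i)] \emph{There is an admissible closed walk with at least one arrow.}

Take a shortest one, $x_0\to\dots\to x_b=x_0$. Then $x_1,\dots,x_b$ are distinct. Suppose its $t$-th arrow skips $x_j$, where $1\le j\le b$, and redirect that arrow to $x_j$. If $j>t$, we bypass $x_t,\dots,x_{j-1}$ and get a shorter admissible closed walk. If $j<t$, we get the admissible closed walk $x_j\to\dots\to x_{t-1}\to x_j$ of length $t-j<b$. Neither is possible, so the walk is clear and is a cyclic move. It has $\Delta=b$, and the number of skipped agents is at most
\[
b(s-1)\ \le\ \frac{4bN}{k}\ \le\ \frac{16bN}{r}\ \le\ 16\,\Delta f(r).
\]
If $r\ge2n$ then $s=1$, and nobody is skipped.

\item[(ii)] \emph{There is no such closed walk.}

Then no admissible walk repeats an agent. Let $x_0$ be ranked first by $o_\emptyset$, and let $x_0\to\dots\to x_a$ be the unique admissible walk from $x_0$ with goods $g_1,\dots,g_a$. Its agents are distinct, so $a<n$ and hence $r<2n$. In particular $s>4N/k$.

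We claim that this walk extends, by zero or more arrows, to an admissible walk ending at a light agent. Suppose not. Then $x_a$ is heavy, and so is every agent on every shortlist met while extending the walk by $g_{a+1},\dots,g_r$ in turn. No such shortlist was cut at a light agent. Nor does it contain all active agents, since that would give an admissible loop. So each has exactly $s$ members, and there are $s^k>(4N/k)^k$ extensions by these $k$ goods. Apply Lemma~\ref{lem:return} with $Z$ the set of heavy agents, $z_0=x_a$ and $L_i(z)=L(z,a+i)\cap Z$. Some extension repeats an agent, which is a contradiction.

Let $x_0\to\dots\to x_b$ be a shortest extension ending at a light agent. Its first $a$ arrows skip nobody. Suppose the $t$-th arrow, with $t>a$, skips $x_j$. Redirecting it produces an admissible closed walk if $j<t$, and a shorter extension if $j>t$. So the walk is clear and is a dissolving move. We have
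\[
\Delta\ =\ b-|A_{x_b}|\ \ge\ \frac r2-\frac r4\ =\ \frac r4 .
\]
Only heavy agents are skipped, and their number is $N\le4\Delta N/r\le4\,\Delta f(r)$.
\end{itemize}

The rankings require only shortest-path computations. The shortest walks in both cases can be found by breadth-first search on pairs consisting of an agent and the index of the last good used.
\end{proof}

\begin{clm}\label{clm:blanks}
Throughout the loop of Algorithm~\ref{alg:main}, the number of blanks lies between $K$ and $K'$.
\end{clm}

\begin{proof}
No move removes a blank, and only a dissolving move creates one. Such a move occurs only when $2\le r<2n$, and it multiplies $r$ by at most $3/4$. Since $r$ never increases, there are at most $1+\log_{4/3}n\le1+3\log_2n$ of these moves.
\end{proof}

By~\eqref{eq:K}, at least half the agents are always active. So Lemma~\ref{lem:round} applies in every iteration, and the loop ends after at most $m$ moves.

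\subsection{The Blanks Absorb the Last Goods}

If several bundles each gain a good, the new envy can accumulate along a chain of agents. The next lemma shows that this does not happen when the bundles are blanks.

\begin{lem}\label{lem:absorb}
Take a state with $\theta\ge1$ and at least $|R|$ blanks, and put the goods of $R$ into distinct blanks. In polynomial time we can choose owners and non-negative payments so that the allocation is envy-free and no bundle's payment has risen by more than one dollar.
\end{lem}

\begin{proof}
Assume $R\ne\emptyset$. Let $H$ be the set of owners of the blanks that receive a good, and let $B_j$ be the new bundle arising from $A_j$. Using the old payments and utilities, put
\[
w_{ij}\ =\ v_i(B_j)+p_j-u_i .
\]
By Observation~\ref{obs:blank}, $p_j=u_j=\theta$ for $j\in H$. Therefore:
\begin{enumerate}[noitemsep,label=(\alph*)]
\item if $j\notin H$, then $w_{jj}=0$ and $w_{ij}\le0$ for all $i$;
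\item if $j\in H$, then $w_{ij}\le1$ for all $i$, and $w_{ij}\ge0$ for \emph{every} $i\in H$.
\end{enumerate}
For $\alpha\in\mathbb R^n$ define
\[
\gamma_j(\alpha)=\max_i\,(w_{ij}-\alpha_i),\qquad F(\alpha)=\sum_j\big(\alpha_j+\gamma_j(\alpha)\big).
\]
By linear programming duality for the assignment problem~\cite{SS71}, the minimum of $F$ equals the maximum $w$-weight of an assignment of the bundles to the agents. Hence, for any minimizer $\alpha$, we have $w_{ij}-\gamma_j(\alpha)\le\alpha_i$ for all $i,j$, with equality on the pairs of any maximum-weight assignment. If $B_j$ is paid $p_j-\gamma_j(\alpha)$, then agent $i$ values that package at $u_i+w_{ij}-\gamma_j(\alpha)$. So these payments make a maximum-weight assignment envy-free. It remains to choose $\alpha$ well.

Adding a constant to all coordinates does not change $F$. We may thus take a minimizer with $\min_{i\in H}\alpha_i=0$, attained at some $i_0\in H$. Let $\alpha'_i=\min\{1,\max\{0,\alpha_i\}\}$. We check that no summand of $F$ increases when $\alpha$ is replaced by $\alpha'$.

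\begin{itemize}
\item[(i)] \emph{$j\notin H$.} The summand is $\max_i(w_{ij}+\alpha_j-\alpha_i)$, which is non-negative by taking $i=j$. If $\alpha_j\ge\alpha_i$, then $\alpha'_j-\alpha'_i\le\alpha_j-\alpha_i$. If $\alpha_j<\alpha_i$, then $w_{ij}+\alpha'_j-\alpha'_i\le0$ by (a). So the maximum does not increase.

\item[(ii)] \emph{$j\in H$.} Here $\alpha_j\ge0$, so $\alpha'_j\le\alpha_j$. By (b), $\gamma_j(\alpha)\ge w_{i_0j}\ge0$. If $\alpha_i\le1$, then $w_{ij}-\alpha'_i\le w_{ij}-\alpha_i$. If $\alpha_i>1$, then $w_{ij}-\alpha'_i=w_{ij}-1\le0$. So $\gamma_j(\alpha')\le\gamma_j(\alpha)$.
\end{itemize}

Thus $\alpha'$ is a minimizer lying in $[0,1]^n$, with $\alpha'_{i_0}=0$. For $j\notin H$, (a) gives $\gamma_j(\alpha')\in[-1,0]$, so the payment rises by an amount in $[0,1]$. For $j\in H$, (b) gives $\gamma_j(\alpha')\in[0,1]$, so the new payment lies in $[\theta-1,\theta]$ and is non-negative. The computation amounts to solving one assignment problem and its dual.
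\end{proof}

\section{The Subsidy Is Linear for $O(n^{3/2})$ Goods}\label{s:bound}

We have seen that Algorithm~\ref{alg:main} produces an envy-free allocation of all the goods in polynomial time. To bound its subsidy, let $\Lambda$ be the sum, over all moves, of the number of agents skipped.

\begin{clm}\label{clm:skips}
We have $\displaystyle\Lambda\ \le\ 16\Big(\min\Big\{n,\frac{4m}K\Big\}+\sum_{j=K+1}^{2n}f(j)\Big)$. In particular, $\Lambda\le128\,m/K$.
\end{clm}

\begin{proof}
By Lemma~\ref{lem:round}, only moves made with $K<r<2n$ contribute, and each contributes at most $16\,\Delta f(r)$. For the last move of the loop, $\Delta f(r)\le rf(r)\le\min\{n,4m/K\}$. Every earlier move has $r-\Delta>K$. As $f$ is decreasing, $\Delta f(r)\le\sum_{j=r-\Delta+1}^{r}f(j)$, and these ranges are disjoint for different moves. The second bound follows from $\sum_{j>K}4m/j^2\le4m/K$.
\end{proof}

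The algorithm places no limit on the payments of the blanks. Envy-freeness limits them for us, because the active agents must not prefer a blank.

\begin{clm}\label{clm:total}
The output has total subsidy at most
\[
2n+4\Lambda+K'\cdot\min\{V,\ 2m/n\},
\]
and at most $\Lambda+K'$ agents are paid more than two dollars.
\end{clm}

\begin{proof}
Consider the state at the end of the loop, and let $n'\ge n/2$ be the number of active agents. By Lemma~\ref{lem:exchange} and induction, an active bundle whose owner was skipped in $\ell$ moves is paid at most $1+2\ell$. So the active bundles are paid at most $n'+2\Lambda$ in total, and at most $\Lambda$ of them are paid more than a dollar.

Now $\theta$ is at most the average utility of the active agents. Since $v_i(A_i)\le\min\{V,|A_i|\}$,
\[
\theta\ \le\ \min\Big\{V,\frac m{n'}\Big\}+1+\frac{2\Lambda}{n'} .
\]
There are $n-n'\le\min\{K',n'\}$ blanks, each paid $\theta$. Together they receive at most
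\[
K'\min\{V,2m/n\}+(n-n')+2\Lambda .
\]
So the total at the end of the loop is at most $n+4\Lambda+K'\min\{V,2m/n\}$. By Lemma~\ref{lem:absorb}, the final step adds at most one dollar to each payment.
\end{proof}

Skips thus cost $O(m/K)$ and blanks cost $O(K'm/n)$. Balancing the two gives the main theorem.

\begin{rmain}
For monotone valuations over $m$ goods, there is an envy-free allocation with total subsidy at most $2n+O(m/\sqrt n)$ in which all but $O(m/\sqrt n)$ agents are paid at most two dollars. It can be found in polynomial time.
\end{rmain}

\begin{proof}
If $m\le n$, Observation~\ref{obs:balanced} pays each agent at most one dollar. Suppose $m>n$. If $n<1024$, the same observation gives a total of at most $n+m\le n+32m/\sqrt n$, and there are only $n\le32m/\sqrt n$ agents.

If $n\ge1024$, then $2+3\log_2n\le\sqrt n$. Take $K=\lceil\sqrt n\,\rceil$, so that $K'\le2\sqrt n\le n/2$. Claim~\ref{clm:skips} gives $\Lambda\le128m/\sqrt n$. By Claim~\ref{clm:total}, the total subsidy is at most $2n+516\,m/\sqrt n$, and at most $\Lambda+K'\le130\,m/\sqrt n$ agents are paid more than two dollars.
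\end{proof}

\section{Bounding the Subsidy for More Goods}\label{s:many}

If the goods have few types, most of them can be handed out in identical lots before the algorithm starts.

\begin{rtypes}
For monotone valuations over any number of goods of $\tau$ types, there is an envy-free allocation with total subsidy at most $2n+O(\tau\sqrt n)$. It can be found in polynomial time.
\end{rtypes}

\begin{proof}
Let $m_\ell$ be the number of goods of type $\ell$. Form disjoint sets $C_1,\dots,C_n$, each containing $\lfloor m_\ell/n\rfloor$ goods of every type $\ell$. The set $J'$ of remaining goods has size at most $\tau(n-1)$. For $S\subseteq J'$, neither $v_i(C_j\cup S)$ nor $v_i(C_j)$ depends on $j$. So
\[
v'_i(S)\ =\ v_i(C_j\cup S)-v_i(C_j)
\]
defines a monotone valuation on $J'$ with $v'_i(\emptyset)=0$ and marginal values at most one. Apply Theorem~\ref{thm:main} to these valuations, and then add $C_j$ to the bundle of each agent $j$. Agent $i$'s value for every package rises by the same amount $v_i(C_1)$, so the allocation remains envy-free. The subsidy is $2n+O(|J'|/\sqrt n)=2n+O(\tau\sqrt n)$.
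\end{proof}

For general goods we choose $K$ so that the blanks cost $O(n)$, and pay for the part of the harmonic series that remains.

\begin{rlog}
For monotone valuations over $m$ goods, there is an envy-free allocation with total subsidy $O\big(n\log(2+\min\{V,\,m/n^{3/2}\})\big)$. It can be found in polynomial time.
\end{rlog}

\begin{proof}
Let $\rho=\min\{V,m/n^{3/2}\}$. If $n<1024$ or $\rho>n^{1/4}$, Theorem~\ref{thm:dms} gives the bound. If $m\le n^{3/2}$, Theorem~\ref{thm:main} does. Otherwise we run Algorithm~\ref{alg:main} with one of the following two values of $K$. Both satisfy $n^{1/4}\le K\le n/4+1$, so~\eqref{eq:K} holds and $K'=O(K)$.

\begin{itemize}
\item[(i)] \emph{$\rho=m/n^{3/2}$.} Take $K=\lceil n^2/m\rceil$, so that $K'm/n=O(n)$. Let $M=\lceil m/n\rceil$. Then $1\le M/K\le2\rho^2$, and
\[
\sum_{j>K}f(j)\ \le\ \sum_{j=K+1}^{M}\frac nj+\sum_{j>M}\frac{4m}{j^2}\ \le\ n\ln(2\rho^2)+4n .
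\]

\item[(ii)] \emph{$\rho=V$.} Take $K=\lceil n/(4+V)\rceil$, so that $K'V=O(n)$. Then
\[
\sum_{j=K+1}^{2n}f(j)\ \le\ n\ln\frac{2n}K\ \le\ n\ln(8+2\rho).
\]
\end{itemize}

In either case Claim~\ref{clm:skips} gives $\Lambda=O(n\log(2+\rho))$, and Claim~\ref{clm:total} completes the proof.
\end{proof}

Case (i) also shows where the method stops. Dissolving a bundle pays off while the pool is larger than a typical bundle, which has $m/n$ goods. A linear budget buys about $n^2/m$ blanks. The two quantities meet at $m=n^{3/2}$. For larger $m$, it remains open how to pass through the pool sizes between $n^2/m$ and $\min\{m/n,\,n\}$ at a total cost of $O(n)$.

\end{document}
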